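\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ep}{\mathbb E}
\newcommand{\ind}{\mathbb I}
\newcommand{\ii}{\mathrm i}
\newcommand{\ve}{\varepsilon}
\newcommand{\bF}{\overline F}
\newcommand{\bG}{\overline G}
\newcommand{\bH}{\overline H}
\newcommand{\hg}{\widehat\gamma}
\newcommand{\hp}{\widehat p}
\newcommand{\hL}{\widehat\Lambda}

\title{\textbf{Weighted Tail Index Estimation under Random Censoring:\\ Edgeworth Expansions and Sharp Berry--Esseen Rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Necir, Guesmia and Meraghni proved that a truncated Nelson--Aalen estimator of the extreme-value index, with power parameter $\beta>1$, is asymptotically normal at every level of Pareto-type censoring. We determine the leading error term in this limit theorem. Assuming first-order regular variation only, we obtain an explicit Edgeworth expansion for every $\beta>1/2$, with or without truncation. It yields a Berry--Esseen bound, which is of exact order for the recommended form of the estimator. With $k$ exceedances, the rate $k^{-1/2}$ is attainable for this form precisely when $\beta>1$. We also extend asymptotic normality to the optimal range $\beta>1/2$, find the necessary and sufficient truncation condition, and construct second-order accurate confidence limits.
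\end{abstract}

\noindent\textbf{Mathematics Subject Classification:} 62G32; 62E20; 62N02; 60F05.

\section{Introduction}
A lifetime or loss $X>0$ is randomly right censored when one records only
\[
Z=\min(X,X'),\qquad \delta=\ind\{X\le X'\},
\]
where $X'>0$ is independent of $X$. We observe $n$ independent copies of $(Z,\delta)$. The distribution functions $F$ of $X$ and $G$ of $X'$ are continuous. A bar denotes a survival function, so the distribution function $H$ of $Z$ satisfies $\bH=\bF\,\bG$. Our standing assumption is that, for some $\gamma_1,\gamma_2>0$ and all $x>0$,
\begin{equation}\label{RV}
\bF(tx)/\bF(t)\to x^{-1/\gamma_1},\qquad \bG(tx)/\bG(t)\to x^{-1/\gamma_2},\qquad t\to\infty.
\end{equation}
The target is $\gamma_1$. Put
\[
p=\frac{\gamma_2}{\gamma_1+\gamma_2},\qquad q=1-p,\qquad \gamma=p\gamma_1.
\]
Then $Z$ has index $\gamma$, and a fraction $p\in(0,1)$ of its large values is asymptotically uncensored. We speak of the \emph{Pareto model} when both tails are exact powers.

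Some statements use the second-order conditions
\begin{align}
\frac{\bF(tx)/\bF(t)-x^{-1/\gamma_1}}{A_1(t)}&\to x^{-1/\gamma_1}\frac{x^{\tau_1/\gamma_1}-1}{\tau_1\gamma_1},\label{SOF}\\
\frac{\bG(tx)/\bG(t)-x^{-1/\gamma_2}}{A_2(t)}&\to x^{-1/\gamma_2}\frac{x^{\tau_2/\gamma_2}-1}{\tau_2\gamma_2}.\label{SOG}
\end{align}
Here $A_j(t)\to0$ is eventually of constant sign and $\tau_j\le0$, the case $\tau_j=0$ being defined by continuity. When $n\to\infty$, we take $k\to\infty$ with $k/n\to0$, and $h$ is the $(1-k/n)$-quantile of $H$.

\subsection{The powered and truncated Nelson--Aalen estimator}
Let $Z_{1:n}\le\dots\le Z_{n:n}$ be the ordered observations, $t_n=Z_{n-k:n}$ the threshold, and $d_i$ the indicator $\delta$ attached to $Z_{n-i+1:n}$. Set
\[
\ell_i=\log\frac{Z_{n-i+1:n}}{t_n},\qquad R_i=\exp\Big(-\sum_{j=i+1}^k\frac{d_j}{j}\Big),\qquad \hp=\frac1k\sum_{i=1}^kd_i,\qquad \alpha=\frac{\beta}{\hp}.
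\]
For a fixed power parameter $\beta>0$ and a truncation index $1\le m\le k$, the estimator of Necir, Guesmia and Meraghni (2026), hereafter NGM, is
\begin{equation}\label{est}
\hg=\alpha\sum_{i=m}^k d_i\,\psi(\alpha/i)\,R_i^{\alpha}\,\ell_i ,
\end{equation}
with $\hg=0$ if $\hp=0$. The choice $\psi(y)=y$ is their \emph{left-limit version}. The choice $\psi(y)=ye^{-y}$ is the \emph{right-continuous version}, which they recommend in practice. We treat both. There is no truncation when $m=1$.

Theorem 3 of NGM gives
\begin{equation}\label{CLT}
\sqrt k(\hg-\gamma_1)\xrightarrow{\mathcal D}\mathcal N\Big(\frac{\lambda\beta}{\beta-p\tau_1},\sigma^2\Big),\qquad \sigma=\frac{\gamma_1\beta}{\sqrt{p(2\beta-1)}}.
\end{equation}
It assumes \eqref{RV}--\eqref{SOG}, $\sqrt kA_1(h)\to\lambda$, $\sqrt kA_2(h)=O(1)$, $\beta>1$, $m\to\infty$, and $\sqrt k(m/k)^{\beta-\zeta}\log(k/m)\to0$ for some $\zeta\in(0,\beta-1/2)$. No rate of convergence is given.

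\subsection{Earlier work}
The adapted Hill estimator is asymptotically normal for all $p$ (Einmahl, Fils-Villetard and Guillou, 2008). The product-limit estimators of Worms and Worms (2014) and Meraghni, Necir and Soltane (2025) have Gaussian limits at rate $\sqrt k$ when $p>1/2$; see also Bladt and Rodionov (2023). Beirlant, Worms and Worms (2019) reach stronger censoring in Hall's model by a Box--Cox transformation, whose effective exponent must exceed $1/2$. Necir, Guesmia and Meraghni (2025) state \eqref{CLT} for $m=1$ and $\beta>1$ without \eqref{SOG}. Necir (2026) identifies the sharp weight boundary for the limiting tail product-limit process. All of these are first-order distributional results.

Edgeworth expansions are known for the Hill estimator with complete data (Cheng and Pan, 1998; Haeusler and Segers, 2007). They are also known for product-limit functionals on a fixed interval (Babu, 1991). We know of no such expansion, and no Berry--Esseen rate, for a product-limit estimator of the tail index.

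\subsection{Why the largest observations matter}
The sum \eqref{est} reaches risk sets of size $m$, which may stay bounded. There the Nelson--Aalen estimator has no valid Taylor expansion. These terms are negligible in \eqref{CLT}, but they can dominate its error. In addition, the exponent $\alpha$ depends on all the indicators, so the weights are not predictable.

We condition on the threshold and regard $\hg$ as a symmetric function of $k$ independent pairs. Its nonlinear part is controlled by deleting two observations, which remains effective at the smallest risk sets. The contribution of those risk sets is then computed as an infinite product. To pass to distribution functions we adapt the Fourier method of van Zwet (1984); see Bentkus, G\"otze and van Zwet (1997) for general expansions of symmetric statistics.

Section~\ref{sec2} contains the expansion and its consequences, Section~\ref{sec3} treats confidence limits, and Section~\ref{sec4} concludes. The theorems are proved in Appendix~\ref{appA} from the auxiliary results of Appendix~\ref{appB}.

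\section{Full-range higher-order theory}\label{sec2}
Given $t_n=t$, the pairs $(\ell_i,d_i)$ are distributed as the decreasing rearrangement of $k$ independent copies $\xi_j=(V_j,D_j)$ of $\xi=(V,D)$. Here $\xi$ has the law of $(\log(Z/t),\delta)$ given $Z>t$. Write $\Pp_t$ for this probability, which does not involve $n$. For $v\ge0$, put
\[
\Lambda(v)=\log\frac{\bF(t)}{\bF(te^v)},\quad L(v)=\log\frac{\bH(t)}{\bH(te^v)},\quad S=e^{-L},\quad p_t=\Pp_t(D=1),\quad a_t=\frac\beta{p_t}.
\]
The population value of the estimator at this threshold is
\[
\theta_t=\Theta(a_t),\qquad\text{where}\quad \Theta(y)=y\int_0^\infty e^{-y\Lambda(v)}dv .
\]
With the martingale $M_\xi(v)=D\ind\{V\le v\}-\Lambda(V\wedge v)$, its influence function is
\begin{equation}\label{infl}
f(\xi)=-\int_0^\infty K\,dM_\xi-a_t\Theta'(a_t)\Big(\frac D{p_t}-1\Big),\qquad K(v)=\frac{a_t^2}{S(v)}\int_v^\infty e^{-a_t\Lambda(u)}du .
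\end{equation}
Let $\sigma_t^2$ be the variance of $f(\xi)$. For $\beta>1/2$ we have $p_t\to p$, $\theta_t\to\gamma_1$ and $\sigma_t\to\sigma$ (Lemma~\ref{lem:lin}). We study
\[
T_\nu=\Big(\frac{\hp}{p_t}\Big)^{\nu}\,\frac{\sqrt k(\hg-\theta_t)}{\sigma_t},\qquad \nu\in\{0,1/2\}.
\]
The case $\nu=1/2$ accounts for estimating $p$ in the standard error.

Let $v_i$ be the smallest solution of $S(v)=i/k$. Define
\begin{equation}\label{eps}
\pi_i=e^{-a_t\Lambda(v_i)},\qquad w_i=\pi_i\log\frac{ek}{i},\qquad \ve_t=\sqrt k\Big(w_m+\sum_{i=m}^k\frac{w_i}{i^2}\Big).
\end{equation}
The quantity $\ve_t$ will be the rate. In the Pareto model $\pi_i=(i/k)^\beta$.

For the coefficients, put $a=\beta/p$, $c=\sqrt{(2\beta-1)/p}$, and
\[
\chi(y)=\psi(y)-1+e^{-y},\qquad \varkappa_i=\prod_{j>i}(1-1/j)^{-\beta}\big(q+pe^{-a/j}\big).
\]
The factors are $1+O(j^{-2})$, so $\varkappa_i>0$ and $\varkappa_i=1+O(1/i)$. The shift caused by truncation and by the hazard jumps is
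\begin{equation}\label{mu}
\mu_t=pc\sqrt k\,\Big\{p\sum_{i=m}^k\varkappa_i\pi_i\,\chi(a/i)\log\frac ki-\varkappa_m\pi_m\big(q+pe^{-a/m}\big)\log\frac km\Big\}.
\end{equation}
Finally, let $Q_\nu=0$ if $\beta\le1$, and for $\beta>1$ let
\begin{equation}\label{Q}
Q_\nu(x)=c\Big[\frac{\beta}{2(\beta-1)}+\Big\{\frac{4\beta+1-3p}{6(3\beta-2)}+\frac{q(\beta-1)}{\beta(2\beta-1)}\Big\}(x^2-1)-\frac{\nu q}{\beta}x^2\Big].
\end{equation}
We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

\begin{theorem}[Full-range Edgeworth expansion]\label{th1}
Assume \eqref{RV} and fix $\beta>1/2$. Let $t\to\infty$, and let $1\le m\le k$ vary so that $\ve_t\to0$. Then, for $\nu\in\{0,1/2\}$,
\[
\sup_x\Big|\Pp_t(T_\nu\le x)-\Phi(x)+\phi(x)\big\{\mu_t+k^{-1/2}Q_\nu(x)\big\}\Big|=o(\ve_t).
\]
\end{theorem}

No density or second-order condition is required. The hypothesis $\ve_t\to0$ holds whenever $\sqrt k(m/k)^{\beta-\zeta}\to0$ for some $\zeta>0$ (Lemma~\ref{lem:w}).

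\begin{theorem}[Sharp Berry--Esseen rate]\label{th2}
Assume \eqref{RV} and fix $\beta>1/2$. There are constants $t_0$ and $C$ such that, for all $t\ge t_0$ and all $1\le m\le k$,
\[
\sup_x|\Pp_t(T_0\le x)-\Phi(x)|\le C\ve_t .
\]
Along the sequences of Theorem~\ref{th1}, the left side is of exact order $\ve_t$ for the right-continuous version. The same holds for the left-limit version if $\beta>1$, or if $\beta<1$ and $m\to\infty$.
\end{theorem}

\noindent\textbf{The three regimes.} Let $\ve_n^*$ and $\mu_n^*$ be given by \eqref{eps} and \eqref{mu} with $(i/k)^\beta$ in place of $\pi_i$. Under the second-order assumptions of NGM, $\ve_t\sim\ve_n^*$ for $t\sim h$ (Lemma~\ref{lem:so}). If $m/k\to0$, then
\begin{equation}\label{orders}
\ve_n^*\asymp
\begin{cases}
\sqrt k\,(m/k)^\beta\log(k/m), & 1/2<\beta<1,\\
k^{-1/2}\{m+\log(k/m)\}\log(k/m), & \beta=1,\\
\sqrt k\,(m/k)^\beta\log(k/m)+k^{-1/2}, & \beta>1.
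\end{cases}
\end{equation}
In that setting the right-continuous version attains the rate $k^{-1/2}$ if and only if $\beta>1$ and $m^\beta\log(k/m)=O(k^{\beta-1})$.

\begin{theorem}[Exact range of asymptotic normality]\label{th3}
Let $1\le m=o(k)$.
\begin{enumerate}
\item[(a)] Assume \eqref{RV}, \eqref{SOF}, $\sqrt kA_1(h)\to\lambda\in\mathbb R$ and $\beta>1/2$. Then \eqref{CLT} holds whenever $\sqrt k(m/k)^{\beta-\zeta}\to0$ for some $\zeta>0$.
\item[(b)] Assume \eqref{RV}--\eqref{SOG}, $\sqrt kA_1(h)\to\lambda\in\mathbb R$, $\sqrt kA_2(h)=O(1)$ and $\beta>1/2$. Then \eqref{CLT} holds if and only if $\sqrt k(m/k)^\beta\log(k/m)\to0$.
\item[(c)] If $0<\beta\le1/2$, then even in the Pareto model no constants $e_n$ make $\sqrt k(\hg-e_n)$ tight.
\end{enumerate}
\end{theorem}

\begin{remark}[Choice of the power]
The second moment of the limit in \eqref{CLT} is minimized at $\beta=1$ if $\lambda\tau_1=0$. Otherwise its derivative is positive on $[1,\infty)$, and the minimizer lies in $(1/2,1)$. The best first-order choice therefore always lies in the range added by Theorem~\ref{th3}. Formula \eqref{orders} gives its cost in distributional accuracy.
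\end{remark}

\begin{remark}[Comparison with the simulations of NGM]
For the right-continuous version, $\chi(y)=-\int_0^yue^{-u}du$, so both parts of $\mu_t$ are negative. Their effect is strong when $\beta$ is near one. This agrees in direction with Tables 1 and 2 of NGM. In all 18 configurations there, the signed bias falls as $\beta$ moves from $2$ to $1.01$.
\end{remark}

\section{Second-order accurate confidence limits}\label{sec3}
We now remove the conditioning and centre at $\gamma_1$. Put $T_\nu^*=(\hp/p)^\nu\sqrt k(\hg-\gamma_1)/\sigma$. The statistic
\[
T_{1/2}^*=\frac{\sqrt{k\hp(2\beta-1)}}{\beta}\Big(\frac{\hg}{\gamma_1}-1\Big)
\]
involves no unknown other than $\gamma_1$.

In the Pareto model with uncensored proportion $p'$, the $d_i$ are independent Bernoulli$(p')$ variables. Moreover $\ell_i=p'\gamma_1\sum_{j=i}^kE_j/j$, where the $E_j$ are independent standard exponentials, independent of the $d_i$. The $u$-quantile $x_u(p')$ of $T_{1/2}^*$ in this model is therefore free of $\gamma_1$ and can be simulated.

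\begin{theorem}[Unconditional expansion and coverage]\label{th4}
Assume \eqref{RV}--\eqref{SOG} and $\beta>1/2$. Suppose that $\lambda_n=\sqrt kA_1(h)\to0$, $\sqrt kA_2(h)\to0$ and $\ve_n^*\to0$. Then, uniformly in $x$,
\begin{equation}\label{uncond}
\Pp(T_\nu^*\le x)=\Phi(x)-\phi(x)\Big\{\frac{\beta\lambda_n}{(\beta-p\tau_1)\sigma}+\mu_n^*+\frac{Q_\nu(x)}{\sqrt k}\Big\}+o(\ve_n^*+|\lambda_n|).
\end{equation}
If also $\lambda_n=o(\ve_n^*)$, then for each $u\in(0,1)$,
\begin{equation}\label{cover}
\Pp\Big(\gamma_1\ge\hg\Big\{1+\frac{\beta\,x_u(\hp)}{\sqrt{k\hp(2\beta-1)}}\Big\}^{-1}\Big)=u+o(\ve_n^*).
\end{equation}
\end{theorem}

For example, take $\beta>1$ and the choice $m=\max\{3,\lfloor\log\log k\rfloor\}$ of NGM. The error in \eqref{cover} is then $o(k^{-1/2})$, whereas the normal quantile leaves an error that is in general of order $k^{-1/2}$. The calibration is a parametric bootstrap, and deriving its accuracy from an expansion is classical (Hall, 1992).

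\section{Conclusion}\label{sec4}
The error in \eqref{CLT} has an explicit leading term at every censoring level. Asymptotic normality begins at $\beta>1/2$, while the rate $k^{-1/2}$ for the recommended version requires $\beta>1$.

For the left-limit version with $\beta\le1$, the two parts of \eqref{mu} have opposite signs, and we claim no lower bound beyond the cases in Theorem~\ref{th2}. All results concern fixed $p$ and $\beta$ and deterministic $k$ and $m$. We have not quantified the remainder $o(\ve_t)$, which may be only slightly smaller than the leading term at moderate $k$.

\appendix
\section{Proofs of the main results}\label{appA}
In both appendices, $(t,k,m)$ runs along a sequence with $t\to\infty$ and $m/k\to0$, and bounds are asserted for its late terms. Except in the proof of Theorem~\ref{th3}(c), $\beta>1/2$. Expectations and $L^r$ norms refer to $\Pp_t$. Constants $C$ may depend on the fixed parameters and on $r$. Write
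\[
\ve=\ve_t,\quad \rho=\frac{\ve}{\sqrt k},\quad g=\frac f{\sigma_t},\quad W=\frac1{\sqrt k}\sum_{j=1}^kg(\xi_j),\quad \Delta=T_0-W,\quad J=\frac{\hp}{p_t}-1.
\]
Let $\nabla_j$ subtract from a random variable its integral over $\xi_j$.

By Potter's bounds, there is $\eta\to0$ such that, for all $0\le u\le v$,
\begin{equation}\label{P}
\Big|\Lambda(v)-\Lambda(u)-\frac{v-u}{\gamma_1}\Big|+\Big|L(v)-L(u)-\frac{v-u}{\gamma}\Big|\le\eta(1+v-u).
\end{equation}
Also $0\le d\Lambda\le dL$. The proof of Theorem~\ref{th1} uses regular variation only through \eqref{P}. It therefore also covers sequences of Pareto models whose uncensored proportion tends to $p$.

Let $\Omega=\{|J|\le k^{-2/5}\}$. Hoeffding's inequality gives $\Pp_t(\Omega^c)\le2\exp(-k^{1/5}/C)$ and $\|J\|_r\le Ck^{-1/2}$. We have $\hg\le\beta^2k^3\ell_1$, also after deleting observations, and $W$ has a bounded moment of order greater than two (Lemma~\ref{lem:lin}). Hence $\Omega^c$ contributes less than any power of $k$ to the norms we need. Expressions involving $\alpha$ are accordingly estimated on $\Omega$. There $\alpha=a_t/(1+J)$ and $|\alpha-a_t|\log k\to0$, so $R_i^\alpha=R_i^{a_t}(1+o(1))$ uniformly in $i$.

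\subsection{Proof of Theorem 1: Edgeworth expansion}
Since $\ve\ge\sqrt k\pi_m\ge\sqrt k(m/k)^{a_t}$, the hypothesis forces $m/k\to0$. Lemmas~\ref{lem:w} and \ref{lem:lin} and Propositions~\ref{prop:diff} and \ref{prop:exp} verify the assumptions of Lemma~\ref{lem:four}, with
\[
b_0=\mu_t+c_0k^{-1/2},\qquad b_2=c_2k^{-1/2},\qquad \Psi(x)=\Phi(x)-\frac{c_3}{6\sqrt k}(x^2-1)\phi(x).
\]
The values in \eqref{c3} and \eqref{c02} give $c_0+(c_2+c_3/6)(x^2-1)=Q_0(x)$. This proves the case $\nu=0$.

For $\nu=1/2$, write $T_{1/2}=W+\Delta+JW/2+\Delta'$. On $\Omega$,
\[
|\Delta'|\le Ck^{-4/5}|W|+Ck^{-2/5}|\Delta|,
\]
and the right side has $L^2$ norm $O(k^{-3/10}\ve)$. Thus $\Pp_t(|\Delta'|>k^{-1/40}\ve)=O(k^{-11/20})=o(\ve)$, and $\Delta'$ can be discarded.

Next, $\|JW\|_2+k\|\nabla_1\nabla_2(JW)\|_2\le Ck^{-1/2}$. Formulas \eqref{vstat} and \eqref{covs} give
\[
\sqrt k\,\Ep[JWe^{\ii sW}]\to-\frac{cq}{\beta}\{1+(\ii s)^2\}e^{-s^2/2}.
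\]
Apply Lemma~\ref{lem:four} to $\Delta+JW/2$. The polynomial acquires the term $-cqx^2/(2\beta)$, as stated in \eqref{Q}.\qed

\subsection{Proof of Theorem 2: Berry--Esseen rate}
If the upper bound failed, there would be a sequence with $t\to\infty$ along which the distance divided by $\ve$ diverges. The distance is at most one, so $\ve\to0$. This contradicts Theorem~\ref{th1}, because $|\mu_t|+k^{-1/2}\le C\ve$.

For the lower bound it suffices to show that $\sup_x\phi(x)|\mu_t+k^{-1/2}Q_0(x)|\ge\ve/C$. If $\beta>1$, then $Q_0$ is not constant, so the supremum is at least $(|\mu_t|+k^{-1/2})/C$. Lemma~\ref{lem:w}(c) gives
\[
\ve\le\sqrt kw_m+Ck^{-1/2}\le C(|\mu_t|+k^{-1/2}).
\]
Suppose $\beta\le1$. For the right-continuous version, $\chi(a/i)\le-1/(Ci^2)$. The indices $i>k/2$ contribute $O(1/k)=o(\rho)$ to $\rho$, so $-\mu_t\ge\ve/C$. Finally, if $\beta<1$ and $m\to\infty$, Lemma~\ref{lem:w}(c) gives $\mu_t\sim-pc\,\ve$ for both versions.\qed

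\subsection{Proof of Theorem 3: Range of asymptotic normality}
Let $\mathcal T_n=\{t:|n\bH(t)/k-1|\le k^{-1/8}\}$. The variable $\bH(t_n)$ is Beta$(k+1,n-k)$, so Chebyshev's inequality gives
\begin{equation}\label{thr}
\Pp(t_n\notin\mathcal T_n)=O(k^{-3/4}).
\end{equation}
By regular variation, $t/h\to1$ uniformly on $\mathcal T_n$. It therefore suffices to work under $\Pp_t$ along an arbitrary sequence $t\in\mathcal T_n$.

(a) Lemma~\ref{lem:w} gives $\ve\to0$, so $T_0$ is asymptotically standard normal. Also $\sigma_t\to\sigma$, and Lemma~\ref{lem:so} gives $\sqrt k(\theta_t-\gamma_1)\to\lambda\beta/(\beta-p\tau_1)$.

(b) Put $y_n=\sqrt k(m/k)^\beta\log(k/m)$. By Lemmas~\ref{lem:w}(c) and \ref{lem:so}, $\ve=y_n(1+o(1))+o(1)$. If $y_n\to0$, the proof of (a) applies. Otherwise $y_n\to y\in(0,\infty]$ along a subsequence. Along it, $m\to\infty$, $k\rho\to\infty$ and $\mu_t\sim-pc\,y_n$. Proposition~\ref{prop:exp} then gives $T_0=W-pc\,y_n(1+o_{\Pp}(1))$, which excludes \eqref{CLT}.

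(c) In the Pareto model,
\[
\hg=\gamma\sum_{j=m}^k\frac{s_jE_j}{j},\qquad s_j=\alpha\sum_{i=m}^jd_i\psi(\alpha/i)R_i^\alpha ,
\]
and the $s_j$ are independent of the exponentials $E_j$. Fix $x\in(0,1)$. By the law of large numbers, the terms $j/2<i\le j$ of $s_j$ add up to $a(1-2^{-\beta})(j/k)^\beta+o_{\Pp}(1)$, uniformly in $j\ge xk$. Given the indicators, the variance of $\sqrt k\hg$ is thus at least
\[
C^{-1}\int_x^1y^{2\beta-2}dy+o_{\Pp}(1).
\]
Since $x$ is arbitrary and $\beta\le1/2$, this variance diverges in probability. The conditional density is log-concave, being a convolution of exponential densities. It is therefore bounded by the reciprocal standard deviation (Lov\'asz and Vempala, 2007, Lemma 5.5). Hence the probability that $\sqrt k\hg$ lies in an interval of fixed length tends to zero, uniformly in its position.\qed

\subsection{Proof of Theorem 4: Confidence limits}
Let $t\in\mathcal T_n$. By Lemma~\ref{lem:so}, $\ve_t\sim\ve_n^*$, $\mu_t=\mu_n^*+o(\ve_n^*)$ and $(p_t/p)^\nu\sigma_t/\sigma=1+o(k^{-1/2})$. Consequently, with remainders uniform on $\Omega$,
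\[
T_\nu^*=\{1+o(k^{-1/2})\}\Big\{T_\nu+\frac{\beta\lambda_n(1+o(1))}{(\beta-p\tau_1)\sigma}\Big\}.
\]
Theorem~\ref{th1} and Taylor's formula give \eqref{uncond} under $\Pp_t$, uniformly on $\mathcal T_n$. Integrating and using \eqref{thr} proves \eqref{uncond}.

Now apply Theorem~\ref{th1} to any sequence of Pareto models with $p'\to p$. In these models $T_{1/2}=T_{1/2}^*$ and $\pi_i=(i/k)^\beta$. With $z_u=\Phi^{-1}(u)$, inversion of the expansion gives
\begin{equation}\label{quant}
x_u(p')=z_u+\mu_n^*+k^{-1/2}Q_{1/2}(z_u)+o(\ve_n^*).
\end{equation}
The sequence was arbitrary, so \eqref{quant} is uniform over $|p'-p|\le k^{-1/3}$. The estimate $\hp$ lies in this interval with probability $1-O(k^{-3/4})$. On that event, $x_u(\hp)$ lies between two deterministic values of the form \eqref{quant}, and the event in \eqref{cover} is $\{T_{1/2}^*\le x_u(\hp)\}$. Evaluate \eqref{uncond} at the two values.\qed

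\section{Auxiliary results}\label{appB}
We use the following form of Esseen's smoothing inequality (Petrov, 1975, Chapter V, Theorem 1). Let $F_1$ be a distribution function and $F_2$ a function of bounded variation with the same limits at $\pm\infty$. If $f_1,f_2$ are their Fourier--Stieltjes transforms, then for every $T>0$,
\begin{equation}\label{smooth}
\sup|F_1-F_2|\le\int_{-T}^T\frac{|f_1(s)-f_2(s)|}{|s|}ds+C\sup_{|x-y|\le C/T}|F_2(x)-F_2(y)|,
\end{equation}
where $C$ is absolute. For the martingale calculus, see Andersen et al.\ (1993).

\begin{lemma}[Weights]\label{lem:w}\leavevmode
\begin{enumerate}
\item[(a)] Uniformly for $i\le j\le k$, $|\log(\pi_j/\pi_i)-\beta\log(j/i)|\le o(1)\log(ej/i)$. In particular, $w_i\asymp w_j$ when $i\le j\le2i$.
\item[(b)] For $m\le j\le k$, the sum of $w_i/i$ over $i=j,2j,4j,\ldots\le k$ is at most $C\rho$. In particular, $w_j/j\le C\rho$ and $1/k\le C\rho$.
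\item[(c)] The sum $\sum_{i=m}^kw_i/i^2$ is $o(k^{-1/2})$. It is $O(1/k)$ if $\beta>1$, and $O(w_m/m)$ if $\beta<1$. If $\beta\le1$, then $k\rho\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{P}, $p_t=\int S\,d\Lambda\to p$, so $a_t\to a$. Part (a) follows from \eqref{P} on $[v_j,v_i]$, where $L$ increases by $\log(j/i)$.

For (b), bound $w_i/i$ by a constant times the sum of $w_l/l^2$ over $i\le l<2i$. For the last term use $k/2\le l\le k$ instead.

The upper bounds in (c) follow from (a) by comparison with power sums. For the last claim, (a) gives $\liminf k\rho\ge\int_x^1y^{\beta-2}dy$ for every $x\in(0,1)$.
\end{proof}

\begin{lemma}[The linear term]\label{lem:lin}
We have $\theta_t\to\gamma_1$, $\sigma_t\to\sigma$, and $\Theta',\Theta''\to0$ uniformly near $a$. The variable $g(\xi)$ converges in law to a non-lattice limit, and $\|g\|_r\le C$ whenever $r(1-\beta)<1$. Moreover, uniformly in $x$,
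\[
\Pp_t(W\le x)=\Phi(x)-\frac{c_3}{6\sqrt k}(x^2-1)\phi(x)+o(\ve),
\]
where $c_3=0$ if $\beta\le1$, and otherwise
\begin{equation}\label{c3}
c_3=c\,\frac{3p-2\beta+1}{3\beta-2}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{P} and dominated convergence, $\Theta$ and its derivatives converge locally uniformly to their Pareto forms. The same holds for $K$ and $v\mapsto\int_0^vKd\Lambda$. In the Pareto model, $\Theta\equiv\gamma_1$ and $K=a\gamma_1S^{\beta-1}=\sigma cS^{\beta-1}$.

For each $\zeta>0$, \eqref{P} also gives $K\le Ce^{(1-\beta+\zeta)L}$. Since $L(V)$ is standard exponential and $d\Lambda\le dL$, the moment bounds for $f$ follow. They include an order greater than two. Hence
\[
\sigma_t^2\to\sigma^2c^2p\int_0^1x^{2\beta-2}dx=\sigma^2.
\]
The limit of $g$ is the Pareto variable $-c\int S^{\beta-1}dM_\xi$. On $\{D=0\}$ it is strictly increasing in $V$, so it is non-lattice.

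The Berry--Esseen theorem bounds $\sup_x|\Pp_t(W\le x)-\Phi(x)|$ by $C\Ep|g|^{2+\vartheta}k^{-\vartheta/2}$ for $0<\vartheta\le1$. If $\beta=1$, take $\vartheta=1$ and use $k\rho\to\infty$. If $\beta<1$, take
\[
2\beta-1<\vartheta<\min\{1,(2\beta-1)/(1-\beta)\}.
\]
The moment is then bounded, and $k^{-\vartheta/2}=o(\ve)$ because $\ve\ge\sqrt k\pi_1=k^{1/2-\beta+o(1)}$.

Let $\beta>1$ and $\varphi=\Ep e^{\ii sg/\sqrt k}$. For a small $u_0>0$ and $|s|\le u_0\sqrt k$, expansion of $\log\varphi$ gives
\[
\Big|\varphi^k-e^{-s^2/2}\Big\{1+\frac{(\ii s)^3\Ep g^3}{6\sqrt k}\Big\}\Big|\le\frac Ck(s^4+s^6)e^{-s^2/4}.
\]
For fixed $A$ and $u_0\le|s|/\sqrt k\le A$, $|\varphi|^k$ is exponentially small, since the limit is non-lattice. Apply \eqref{smooth} with $T=A\sqrt k$ and let $A\to\infty$.

It remains to compute $\Ep g^3$ in the Pareto model. Write
\begin{equation}\label{z}
x=S(v),\qquad z=\frac{1-x^{\beta-1}}{\beta-1}.
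\end{equation}
On $\{V\ge v\}$, the martingale $c\int_0^\cdot S^{\beta-1}dM_\xi$ has left limit $-cpz$ at $v$. Compensating its cube gives
\[
\Ep g^3=pc^3\int_0^1\big(3pz\,x^{2\beta-2}-x^{3\beta-3}\big)dx,
\]
which equals \eqref{c3}.
\end{proof}

Let $Y(v)=\#\{j:V_j\ge v\}$ and $N(v)=kS(v)$. Put $M=\sum_jM_{\xi_j}$ and $\hL(v)=\sum_{i:\ell_i\le v}d_i/i$. Define
\[
U=\hL-\Lambda,\qquad U_1(v)=\int_0^v\frac{dM}{N},\qquad U_2(v)=-\int_0^v\frac{Y-N}{N^2}\,dM .
\]

\begin{lemma}[Moment bounds down to a single observation]\label{lem:mom}
Fix $r\ge1$. Uniformly for $1\le i\le k$,
\begin{gather}
\|\log R_i+\Lambda(v_i)\|_r+\|(R_i^{a_t}/\pi_i)^{\pm1}-1\|_r\le Ci^{-1/2},\label{m1}\\
\|\ell_i-v_i\|_r\le C,\qquad \|\ell_i-\gamma\log(k/i)\|_r=o(1)\log(ek/i).\label{m2}
\end{gather}
For all $v$, $\|U_1\|_2\le N^{-1/2}$. At every $v$ with $N(v)\ge1$,
\begin{equation}\label{m3}
\|U\|_r\le \frac C{\sqrt N},\quad \Ep e^{r|U|}\le C,\quad \|U-U_1\|_2\le\frac CN,\quad \|U-U_1-U_2\|_2\le\frac C{N^{3/2}}.
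\end{equation}
\end{lemma}
\begin{proof}
By R\'enyi's representation, $L(\ell_i)=\sum_{j=i}^kE_j/j$ with independent standard exponentials. Since $i\sum_{j\ge i}j^{-2}\le2$, Chernoff's bound shows that
\[
\sqrt i\,|L(\ell_i)-\log(k/i)|\qquad\text{and}\qquad i\sum_{j=i}^kE_j/j^2
\]
have tails bounded by $Ce^{-x/C}$, uniformly in $i$.

For $y=\pm\sqrt i$, the process
\[
\mathcal E(v)=\exp\Big\{y\hL(v)-\int_0^vY(e^{y/Y}-1)\,d\Lambda\Big\},
\]
stopped at $\ell_i$, is a nonnegative local martingale. Hence $\Pp_t(\log\mathcal E(\ell_i)>x)\le e^{-x}$. On $[0,\ell_i]$ we have $|y|\le Y$, so $Y(e^{y/Y}-1)\le y+i/Y$. Using $d\Lambda\le dL$, we obtain
\[
yU(\ell_i)\le\log\mathcal E(\ell_i)+i\sum_{j=i}^kE_j/j^2 .
\]
Also $|\hL(\ell_i)+\log R_i|\le1/i$ and $|\Lambda(\ell_i)-\Lambda(v_i)|\le|L(\ell_i)-\log(k/i)|$. Thus $\sqrt i\,|\log R_i+\Lambda(v_i)|$ has uniformly exponential tails.

It follows that any fixed exponential moment of $|\log R_i+\Lambda(v_i)|$ is bounded for $i\ge i_0$, with $i_0$ large enough. For $i<i_0$, this variable differs from its value at $i_0$ by at most $2\log i_0$. This proves \eqref{m1}.

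The bounds \eqref{m2} follow from \eqref{P} and the estimate for $L(\ell_i)$, because $\min_i\sqrt i\log(ek/i)\to\infty$.

For \eqref{m3}, take $i=\lfloor N(v)\rfloor$. Then $|\Lambda(v)-\Lambda(v_i)|\le1/i$, and almost surely
\[
|\hL(v)+\log R_i|=|\log(R_{Y(v)}/R_i)|\le2\Big|\log\frac{Y(v)+1}{i+1}\Big|.
\]
The binomial bounds $\|Y-N\|_r\le C\sqrt N$ and $\|(Y+1)^{-1}\|_r\le C/N$ now give the first two claims.

For the others, note that $dM=0$ where $Y=0$. Therefore
\[
U-U_1-U_2=\int_0^v\frac{(Y-N)^2}{N^2Y}\ind\{Y>0\}\,dM-\int_0^v\ind\{Y=0\}\,d\Lambda .
\]
Use $d\langle M\rangle=Yd\Lambda$ and $\int_0^vN^{-j}dL\le N(v)^{-j}/j$. The second moments of $U_1$, $U_2$ and the last stochastic integral are at most $N^{-1}$, $CN^{-2}$ and $CN^{-3}$, respectively. The remaining term has $L^2$ norm at most $\int_0^ve^{-N/2}dL\le CN^{-2}$.
\end{proof}

\begin{proposition}[Deleting two observations]\label{prop:diff}
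We have $k\|\nabla_1\nabla_2\hg\|_2\le C\rho$. Consequently $k\|\nabla_1\nabla_2\Delta\|_2\le C\ve$.
\end{proposition}
\begin{proof}
Fix distinct ranks $j,l$. For $\omega\in[0,1]^2$, put $n_j=1-\omega_1$, $n_l=1-\omega_2$, and $n_i=1$ otherwise. Define
\begin{gather*}
i(\omega)=i-\omega_1\ind\{j<i\}-\omega_2\ind\{l<i\},\qquad \alpha(\omega)=\frac{\beta k}{\sum_in_id_i},\qquad \Sigma_i=\sum_{i'>i}\frac{n_{i'}d_{i'}}{i'(\omega)},\\
\Gamma_i=d_i\ell_i\,\alpha(\omega)\,\psi\Big(\frac{\alpha(\omega)}{i(\omega)}\Big)e^{-\alpha(\omega)\Sigma_i},\qquad I_i=n_i\ind\{i(\omega)\ge m\},\qquad \Gamma=\sum_{i=m}^kI_i\Gamma_i ,
\end{gather*}
with $\Gamma=0$ if $\sum_in_id_i=0$. Then $\Gamma(0,0)=\hg$. At a corner with $\omega_1=1$, $\Gamma$ is a function of the sample without the observation of rank $j$. The same holds for $\omega_2$ and $l$. Let $\square_{jl}$ be the mixed difference of $\Gamma$ over the four corners.

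Take $j,l$ to be the ranks of $\xi_1,\xi_2$. The orthogonal projection $\nabla_1\nabla_2$ annihilates the three corners other than $(0,0)$. These ranks are uniform and independent of the ordered sample. Therefore
\begin{equation}\label{ranks}
k(k-1)\|\nabla_1\nabla_2\hg\|_2^2\le\sum_{j\ne l}\|\square_{jl}\|_2^2 .
\end{equation}

\emph{The smooth factors.} Since $i(\omega)\ge i/3$, differentiation gives $\Sigma_i\le3\log(k/i)$ and
\[
|\partial_1\Sigma_i|\le\frac C{i\vee j},\qquad |\partial_2\Sigma_i|\le\frac C{i\vee l},\qquad |\partial_1\partial_2\Sigma_i|\le\frac C{(i\vee j\vee l)^2}.
\]
On $\Omega$, the first and mixed derivatives of $\alpha(\omega)$ are $O(k^{-1})$ and $O(k^{-2})$. Put
\[
e_{ij}=\frac1{i\vee j}+\frac{\log(k/i)}k,\qquad\text{so that}\quad e_{ij}\ge\frac1k,\quad \sum_{j=1}^ke_{ij}^2\le\frac Ci .
\]
It follows that $\Gamma_i$, $\partial_1\Gamma_i$, $\partial_2\Gamma_i$ and $\partial_1\partial_2\Gamma_i$ are bounded on the square by $C\ell_iR_i^{a_t}/i$ times $1$, $e_{ij}$, $e_{il}$ and $e_{ij}e_{il}$, respectively. By Lemma~\ref{lem:mom}, $\|\ell_iR_i^{a_t}\|_2\le Cw_i$.

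\emph{The indicators.} If $i\ge m+2$, then $I_i=n_i$, and we put $u_{ij}=\ind\{j=i\}$. If $i\in\{m,m+1\}$, then $I_i$ depends on $\omega_1$ only when $j\le i$, and we put $u_{ij}=\ind\{j\le i\}$. In both cases the first and mixed differences of $I_i$ are bounded by $u_{ij}$, $u_{il}$ and $2u_{ij}u_{il}$.

The product rule for differences now yields
\[
\|\square_{jl}\ind_\Omega\|_2\le C\sum_{i=m}^k\frac{w_i}{i}(e_{ij}+u_{ij})(e_{il}+u_{il}).
\]
Take the Euclidean norm over $j\ne l$. The indices $i=m,m+1$ contribute at most $Cw_m$, because $\sum_j(e_{ij}+u_{ij})^2\le Cm$.

For $i\ge m+2$, the products $u_{ij}u_{il}$ vanish. The products $e_{ij}e_{il}$ contribute at most $C\sum_{i\ge m}w_i/i^2$. The squared norm of each cross term is at most
\[
\sum_{j\ge m}\frac{w_j^2}{j^2}\sum_le_{jl}^2\le C\max_{j\ge m}\frac{w_j}{j}\sum_{j\ge m}\frac{w_j}{j^2}\le C\rho^2,
\]
by Lemma~\ref{lem:w}(b). Insert these bounds in \eqref{ranks}. The second claim follows because $\nabla_1\nabla_2W=0$.
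\end{proof}

\begin{proposition}[The nonlinear term]\label{prop:exp}
Whether or not $\ve\to0$, we have $\|\Delta\|_2\le C\ve$. For each real $s$,
\[
\Ep[\Delta e^{\ii sW}]=\big[\mu_t+k^{-1/2}\{c_0+c_2(\ii s)^2\}\big]e^{-s^2/2}+o(\ve).
\]
Here $c_0=c_2=0$ if $\beta\le1$, and otherwise
\begin{equation}\label{c02}
c_0=\frac{c\beta}{2(\beta-1)},\qquad c_2=c\Big\{\frac{\beta-p}{3\beta-2}+\frac{q(\beta-1)}{\beta(2\beta-1)}\Big\}.
\end{equation}
If $m\to\infty$ and $k\rho\to\infty$, then $\|\Delta-\mu_t\|_2=o(\ve)$.
\end{proposition}
\begin{proof}
\emph{Decomposition.} We have $d_i(1-e^{-\alpha/i})R_i^\alpha=R_i^\alpha-R_{i-1}^\alpha$. Summation by parts, as in NGM, gives
\[
\hg=\alpha\int_0^{\ell_m}e^{-\alpha\hL}dv+B,\qquad B=\alpha\sum_{i=m}^kd_i\chi(\alpha/i)R_i^\alpha\ell_i-\alpha R_{m-1}^\alpha\ell_m .
\]
By \eqref{infl} and Fubini's theorem,
\[
\frac{\sigma_tW}{\sqrt k}=-a_t^2\int_0^\infty e^{-a_t\Lambda}U_1\,dv-a_t\Theta'(a_t)J.
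\]
Put $\mathcal R=\alpha e^{-\alpha\Lambda}(e^{-\alpha U}-1)+a_t^2e^{-a_t\Lambda}U_1$. Then
\begin{align*}
\frac{\sigma_t\Delta}{\sqrt k}={}&B+\int_0^{v_m}\mathcal R\,dv+\{\Theta(\alpha)-\Theta(a_t)+a_t\Theta'(a_t)J\}\\
&+\alpha\int_{v_m}^{\ell_m}e^{-\alpha\hL}dv-\alpha\int_{v_m}^\infty e^{-\alpha\Lambda}dv+a_t^2\int_{v_m}^\infty e^{-a_t\Lambda}U_1\,dv .
\end{align*}
The term in braces is $o(1)J^2$ by Lemma~\ref{lem:lin}. Its $L^2$ norm is $o(1/k)=o(\rho)$.

Each integral in the second line has $L^2$ norm $O(\pi_m)=o(\rho)$. The first is bounded in absolute value by $|\ell_m-v_m|(R_m^\alpha+e^{-\alpha\hL(v_m)})$, and Lemma~\ref{lem:mom} applies. The second is controlled by \eqref{P}. The third has norm at most $\int_{v_m}^\infty e^{-a_t\Lambda}N^{-1/2}dv\le C\pi_m$, by \eqref{P} and $\beta>1/2$. It remains to treat $B$ and $\int_0^{v_m}\mathcal R\,dv$.

\emph{The finite-count term.} On bounded sets, $|\chi(y)|\le Cy^2$ and $|\chi'(y)|\le Cy$. Lemma~\ref{lem:mom} therefore gives $\|B\|_2\le C\rho$ and $\|B-a\gamma B'\|_2=o(\rho)$, where
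\[
B'=\sum_{i=m}^kd_i\chi(a/i)R_i^{a_t}\log\frac ki-R_m^{a_t}e^{-ad_m/m}\log\frac km .
\]
Let $\overline B$ be the expression in braces in \eqref{mu}. We claim that
\begin{equation}\label{Bclaim}
\Ep[B'e^{\ii sW}]=\overline Be^{-s^2/2}+o(\rho).
\end{equation}
Since $a\gamma/\sigma=pc$, this produces the term $\mu_t$.

Take an integer $i_*\ge m$ and consider first the summands with $i>i_*$. By \eqref{m1}, replacing $R_i^{a_t}$ by $\pi_i$ costs $O(i_*^{-1/2}\rho)$ in $L^2$. Replacing $\varkappa_i$ by one in $\overline B$ costs no more. For $j\le j'\le\min(2j,k)$, \eqref{m1} and \eqref{P} give
\[
\Big\|\sum_{j<i\le j'}\frac{d_i-p}{i}\Big\|_2=\Big\|\log\frac{R_{j'}}{R_j}-p\sum_{j<i\le j'}\frac1i\Big\|_2\le C(j^{-1/2}+\eta).
\]
On the same block, the coefficients $i\chi(a/i)\pi_i\log(k/i)$ have supremum and total variation $O(w_j/j)$. Indeed, $\pi_i$ and $\log(k/i)$ are monotone, and $x\chi(a/x)$ has derivative $O(x^{-2})$. Sum by parts on dyadic blocks and use Lemma~\ref{lem:w}(b). The parts of $B'$ and $\overline B$ with $i>i_*$ then differ in $L^2$ by at most
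\begin{equation}\label{high}
C(i_*^{-1/2}+\eta)\rho .
\end{equation}

Passing to subsequences, we may assume that $m\to\infty$ or that $m$ is constant. In the first case take $i_*=m$. The summand $i=m$ has norm $O(w_m/m^2)$, and \eqref{m1} handles the terminal term. Hence $\|B'-\overline B\|_2=o(\rho)$, which implies \eqref{Bclaim}.

If $m$ is constant, fix a large $i_*$. For $i\le i_*$, \eqref{m1} gives
\[
\Big\|R_i^{a_t}-\pi_{i_*}\exp\Big(-a_t\sum_{i<j\le i_*}\frac{d_j}j\Big)\Big\|_2=\big\|R_i^{a_t}(1-\pi_{i_*}/R_{i_*}^{a_t})\big\|_2\le C\pi_i\,i_*^{-1/2}.
\]
Given the $k-i_*$ smallest pairs, the others form an ordered independent sample above a higher threshold. At that threshold \eqref{P} holds with the same $\eta$. Their indicators therefore converge to independent Bernoulli$(p)$ variables, uniformly in the conditioning. Removing these pairs from $W$ changes it by at most $i_*\max_j|g(\xi_j)|/\sqrt k=o_{\Pp}(1)$. Thus $d_1,\dots,d_{i_*},W$ are asymptotically independent.

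Moreover $\pi_{i_*}/\pi_i\to(i_*/i)^\beta$ and
\[
(i_*/i)^\beta\prod_{i<j\le i_*}(q+pe^{-a/j})=\varkappa_i/\varkappa_{i_*}.
\]
So the summands $i\le i_*$ and the terminal term contribute to $\Ep[B'e^{\ii sW}]$ their counterparts in $\overline Be^{-s^2/2}$, up to $(Ci_*^{-1/2}+o(1))\rho$. Combining this with \eqref{high} and letting $i_*\to\infty$ proves \eqref{Bclaim}.

\emph{The quadratic term.} Rewrite
\begin{equation}\label{R}
\mathcal R=\alpha e^{-\alpha\Lambda}(e^{-\alpha U}-1+\alpha U)-(\alpha^2e^{-\alpha\Lambda}-a_t^2e^{-a_t\Lambda})U-a_t^2e^{-a_t\Lambda}(U-U_1).
\end{equation}
For $v\le v_m$ we have $\Lambda\le L\le\log k$, so the coefficient of $U$ in the middle term is at most $C|J|(1+L)e^{-a_t\Lambda}$ in absolute value. Since $(1+L)k^{-1/2}\le CN^{-1/2}$, \eqref{m3} gives $\|\mathcal R\|_2\le Ce^{-a_t\Lambda}/N$.

The points $v_m,v_{2m},v_{4m},\dots$ cut $[0,v_m]$ into intervals of bounded length. By Lemma~\ref{lem:w}(b), $\int_0^{v_m}(1+L)e^{-a_t\Lambda}N^{-1}dv\le C\rho$. Hence, for fixed $b\ge0$ and with $C$ independent of $b$,
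\begin{equation}\label{tail}
\int_b^{v_m}\|\mathcal R\|_2\,dv\le\frac{C\rho}{1+L(b)}.
\end{equation}
Taking $b=0$ completes the proof that $\|\Delta\|_2\le C\ve$.

The integral of $\|\mathcal R\|_2$ over $[0,b]$ is $O(1/k)$. If $k\rho\to\infty$, letting $b\to\infty$ shows that $\|\int_0^{v_m}\mathcal R\,dv\|_2=o(\rho)$. This proves the last assertion and settles the case $\beta\le1$.

Let $\beta>1$. By \eqref{m3} and \eqref{R}, uniformly on $[0,b]$, $\mathcal R$ differs by $O(k^{-3/2})$ in $L^1$ from
\begin{equation}\label{R2}
a_t^2e^{-a_t\Lambda}\big\{a_tU_1^2/2-U_2+(2-a_t\Lambda)JU_1\big\}.
\end{equation}
Each of $U_1^2$, $U_2$ and $JU_1$ has the form $\mathcal V=k^{-2}\sum_{j,l}\mathsf h(\xi_j,\xi_l)$, with a bounded kernel centred in each argument. Let $\xi'$ be an independent copy of $\xi$, $g'=g(\xi')$ and $\varphi=\Ep e^{\ii sg/\sqrt k}$. Then
\begin{align}
k\,\Ep[\mathcal Ve^{\ii sW}]&=\varphi^{k-1}\Ep[\mathsf h(\xi,\xi)e^{\ii sg/\sqrt k}]\nonumber\\
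&\quad+(k-1)\varphi^{k-2}\Ep[\mathsf h(\xi,\xi')(e^{\ii sg/\sqrt k}-1)(e^{\ii sg'/\sqrt k}-1)]\nonumber\\
&=e^{-s^2/2}\big\{\Ep\mathsf h(\xi,\xi)+(\ii s)^2\Ep[\mathsf h(\xi,\xi')gg']\big\}+o(1).\label{vstat}
\end{align}
The last step uses only the uniform integrability of $g^2$ and $L^2$ bounds for $\mathsf h(\xi,\xi)$ and $\mathsf h(\xi,\xi')$. By \eqref{P}, the kernels and $g$ converge locally uniformly to their Pareto forms, which are almost everywhere continuous. The two expectations therefore converge to their Pareto values.

\emph{The constants.} Work in the Pareto model, with the notation \eqref{z} and $I=\int_0^vdM_\xi/S$. We have
\begin{gather*}
\Ep[g\,dM_\xi]=-cS^\beta d\Lambda,\qquad \Ep[(D/p-1)\,dM_\xi]=(q/p)S\,d\Lambda,\\
\Ep[g\mid V\ge v]=cpz.
\end{gather*}
Hence
\begin{equation}\label{covs}
\begin{gathered}
\Ep I^2=p(1/x-1),\qquad \Ep[Ig]=-cpz,\\
\Ep[(D/p-1)I]=qL,\qquad \Ep[(D/p-1)g]=-cq/\beta .
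\end{gathered}
\end{equation}
The kernel of $U_2$ is $-\int_0^v(\ind\{V\ge u\}/S(u)-1)\,dM_{\xi'}(u)/S(u)$. On the diagonal it is a martingale integral, with mean zero. Its moment against $gg'$ is $\int_0^vcpz\cdot cS^{\beta-1}d\Lambda=(cpz)^2/2$.

Insert these values in \eqref{R2} and \eqref{vstat}, integrate over $[0,b]$, and let $b\to\infty$ using \eqref{tail}. Since $a^2\gamma/\sigma=\beta c$ and $L=-\log x$, we obtain
\begin{align*}
c_0&=\beta c\int_0^1x^{\beta-1}\Big\{\frac\beta2\Big(\frac1x-1\Big)+q(2-\beta L)L\Big\}dx,\\
c_2&=\beta c\int_0^1x^{\beta-1}\Big\{\frac{a-1}2(cpz)^2+\frac{c^2pq}\beta(2-\beta L)z\Big\}dx .
\end{align*}
The required integrals are $\int_0^1x^{\beta-1}(2-\beta L)L\,dx=0$ and
\[
\int_0^1x^{\beta-1}z^2dx=\frac2{\beta(2\beta-1)(3\beta-2)},\qquad \int_0^1x^{\beta-1}(2-\beta L)z\,dx=\frac{\beta-1}{\beta(2\beta-1)^2}.
\]
Together with $c^2p=2\beta-1$, they give \eqref{c02}.
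\end{proof}

The next lemma adapts the argument of van Zwet (1984) to a perturbation that may be larger than $k^{-1/2}$.

\begin{lemma}[Passage to distribution functions]\label{lem:four}
Let $g$ and $W$ be as in Lemma~\ref{lem:lin}, and let $k^{-1/2}/C\le\ve\to0$. Suppose that $\sup_x|\Pp_t(W\le x)-\Psi(x)|=o(\ve)$ for functions $\Psi$ with bounded Lipschitz constants. Let $\Delta$ be any symmetric function of $\xi_1,\dots,\xi_k$ such that
\begin{gather*}
\|\Delta\|_2+k\|\nabla_1\nabla_2\Delta\|_2\le C\ve,\\
\Ep[\Delta e^{\ii sW}]=\{b_0+b_2(\ii s)^2\}e^{-s^2/2}+o(\ve)\quad\text{for each }s,
\end{gather*}
with real $b_0,b_2=O(\ve)$. Then, uniformly in $x$,
\[
\Pp_t(W+\Delta\le x)=\Psi(x)-\phi(x)\{b_0+b_2(x^2-1)\}+o(\ve).
\]
\end{lemma}
\begin{proof}
Fix $A>0$. Apply \eqref{smooth} with $T=A/\ve$ and
\[
F_2(x)=\Pp_t(W\le x)-\phi(x)\{b_0+b_2(x^2-1)\}.
\]
The second term of \eqref{smooth} is at most $C\ve/A+o(\ve)$. As $A$ is arbitrary, it suffices to show that $\int_{|s|\le A/\ve}|\mathcal D(s)/s|\,ds=o(\ve)$, where
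\[
\mathcal D(s)=\Ep e^{\ii s(W+\Delta)}-\Ep e^{\ii sW}-\ii s\{b_0+b_2(\ii s)^2\}e^{-s^2/2}.
\]
From now on, constants may depend on $A$.

Put $\varphi=\Ep e^{\ii sg/\sqrt k}$ and $\varpi=1-|\varphi|^2$. For $|s|\le A/\ve$, the ratio $s/\sqrt k$ is bounded and
\[
s^2/(Ck)\le\varpi\le s^2/k .
\]
The lower bound follows from uniform integrability of $g^2$ when $s/\sqrt k$ is small, and from the non-lattice limit otherwise.

For $l\le k$, let $\Delta=\sum_{I\subset\{1,\dots,l\}}\Delta_I$ be the Hoeffding decomposition in the first $l$ variables. By symmetry,
\begin{gather*}
\sum_I|I|(|I|-1)\|\Delta_I\|_2^2=l(l-1)\|\nabla_1\nabla_2\Delta\|_2^2\le C\ve^2l^2/k^2,\\
\sum_I|I|\,\|\Delta_I\|_2^2=l\,\|\nabla_1\Delta\|_2^2\le C\ve^2l/k .
\end{gather*}
To obtain the last inequality, first take $l=k$ and use $|I|\le1+|I|(|I|-1)$.

Let $W'=k^{-1/2}\sum_{j\le l}g(\xi_j)$, and let $\Ep'$ integrate over the first $l$ variables. The Hoeffding component of $e^{\ii sW'}$ indexed by $I$ has squared norm $\varpi^{|I|}(1-\varpi)^{l-|I|}$. Furthermore,
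\[
\sum_{j\ge2}\binom lj\frac{\varpi^j(1-\varpi)^{l-j}}{j(j-1)}\le6\sum_{j\ge0}\binom lj\frac{\varpi^j(1-\varpi)^{l-j}}{(j+1)(j+2)}\le\frac6{(l\varpi)^2}.
\]
Use orthogonality, and apply Cauchy--Schwarz separately to $|I|=1$ and $|I|\ge2$. This gives
\begin{equation}\label{key}
\Ep\big|\Ep'[(\Delta-\Delta_\emptyset)e^{\ii sW'}]\big|\le C\ve\big\{|s|\,|\varphi|^{l-1}+s^{-2}\big\}.
\end{equation}
Fix $s_0>1$ and split the integral into three ranges.

On $|s|\le s_0$, use
\begin{equation}\label{tay}
\big|\Ep e^{\ii s(W+\Delta)}-\Ep e^{\ii sW}-\ii s\Ep[\Delta e^{\ii sW}]\big|\le Cs^2\ve^2 .
\end{equation}
The function $\mathcal D(s)/(s\ve)$ is bounded and tends to zero pointwise. This range contributes $o(\ve)$.

On $s_0<|s|\le\ve^{-1/4}$, take $l=k$. Since $|\varphi|^{k-1}\le e^{-s^2/C}$, \eqref{key} gives $|\Ep[\Delta e^{\ii sW}]|\le C\ve/s^2$. By \eqref{tay}, this range contributes at most $C\ve/s_0+C\ve^{3/2}$.

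On $\ve^{-1/4}<|s|\le A/\ve$, take $l=1+\lceil C'ks^{-2}\log(1/\ve)\rceil$, with $C'$ so large that $|\varphi|^{l-1}\le\ve^3$. Then $l\le k$ and $s^2l/k\le C\log(1/\ve)$. Expanding $e^{\ii s\Delta}$ about $\Delta_\emptyset$ and using \eqref{key}, we get
\[
|\Ep e^{\ii s(W+\Delta)}|\le\ve^3+C\ve(s^2\ve^3+|s|^{-1})+Cs^2\ve^2l/k\le C\ve^{5/4}.
\]
The other terms of $\mathcal D(s)$ are smaller. This range contributes $O(\ve^{5/4}\log(1/\ve))=o(\ve)$. Letting $s_0\to\infty$ completes the proof.
\end{proof}

\begin{lemma}[Second-order replacement]\label{lem:so}
Let $t\sim h$. Under \eqref{RV} and \eqref{SOF},
\[
\theta_t-\gamma_1\sim\frac{\beta A_1(h)}{\beta-p\tau_1}.
\]
Assume also \eqref{SOG}, and put $\overline A=|A_1(h)|+|A_2(h)|$. Then $|p_t-p|+|\sigma_t-\sigma|=O(\overline A)$. If $\sqrt k\,\overline A=O(1)$, then $\pi_i\sim(i/k)^\beta$ uniformly for $1\le i\le k$.
\end{lemma}
\begin{proof}
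The functions $|A_j|$ are regularly varying, so $A_j(t)\sim A_j(h)$. Taking logarithms in \eqref{SOF} gives
\[
\frac{v/\gamma_1-\Lambda(v)}{A_1(t)}\to\frac{e^{\tau_1v/\gamma_1}-1}{\tau_1\gamma_1}.
\]
For every $\zeta>0$, the left side is bounded in absolute value by $Ce^{\zeta v}$ on $v\ge0$ (de Haan and Ferreira, 2006, Theorem B.2.18). By \eqref{P} and dominated convergence,
\begin{align*}
\theta_t-\gamma_1&=a_t\int_0^\infty\big(e^{-a_t\Lambda}-e^{-a_tv/\gamma_1}\big)dv\\
&\sim A_1(h)\,a^2\int_0^\infty e^{-av/\gamma_1}\frac{e^{\tau_1v/\gamma_1}-1}{\tau_1\gamma_1}dv=\frac{aA_1(h)}{a-\tau_1}.
\end{align*}
Only $a_t\to a$ was used, so no rate is needed for $G$.

Under \eqref{SOG}, also $|L(v)-v/\gamma|\le C\overline Ae^{\zeta v}$. In $p_t=\int S\,d\Lambda$, first replace $S$ by $e^{-v/\gamma}$. Then integrate by parts and replace $\Lambda$ by $v/\gamma_1$. Each step costs $O(\overline A)$. Thus $p_t-p$ and $a_t-a$ are $O(\overline A)$. Differentiation under the integral gives $\Theta'(a_t)=O(\overline A)$.

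It follows that, for every $\zeta>0$, $K^2S$ differs from its Pareto form by at most $C\overline Ae^{-\{(2\beta-1)/\gamma-\zeta\}v}$. The same two steps give $\int K^2S\,d\Lambda=\sigma^2+O(\overline A)$. Hence $\sigma_t=\sigma+O(\overline A)$.

Finally, $v_i\le C\log k$. For every $\zeta>0$, therefore,
\[
\log\frac{\pi_i}{(i/k)^\beta}=\beta L(v_i)-a_t\Lambda(v_i)=O(\overline Ak^{\zeta}),
\]
uniformly in $i$. Take $\zeta<1/2$.
\end{proof}

\end{document}
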